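# The Span of the Sample Determines the Error of Half-space Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant, the smallest worst-case error with which half-spaces can be learned from $m$ examples under a given input distribution. For every distribution without atoms it is the expected dimension of the span of the sample, divided by $m$. The formula extends to discrete distributions whose atoms are somewhat lighter than $1/m$. A second formula gives the optimal excess error for noisy labels under every distribution. Both rates are attained without knowledge of the distribution. The main proof compares the entropy of the labels with the volume of a zonoid.

## 1 Introduction

Let $\mu$ be a probability measure on the unit sphere $\mathcal S$ of $\mathbb R^N$, let $[\mathbf x]$ be the linear span of a sample $\mathbf x$, and put
$$r(m)=\mathbb E_{\mathbf x\sim\mu^m}\dim[\mathbf x],\qquad R_\mu(m)=\inf_f\,\sup_{u\in\mathcal S}\ \mathbb E_{\mathbf x\sim\mu^m}\,\mathrm{err}_{\mu,u}\big(f(\mathbf x,u(\mathbf x))\big).$$

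**Theorem 1.** *There is a universal constant $c>0$ such that the following holds for all $N,m\ge1$ and all $\mu$, with $\epsilon=r(m)/m$. One always has $R_\mu(m)\le\epsilon$. If $\gamma\in(0,1]$ and*
$$\mu(\{x,-x\})\le \frac{c\,\gamma^6\epsilon^\gamma}{m}\quad\text{for all }x\in\mathcal S, \tag{1}$$
*then $R_\mu(m)\ge c\,\gamma^4\epsilon$. In particular, for every $\mu$ without atoms and every $m$,*
$$c\,\frac{\mathbb E\dim[\mathbf x]}{m}\ \le\ R_\mu(m)\ \le\ \frac{\mathbb E\dim[\mathbf x]}{m}.$$

The labels are $u(x)=\mathrm{sgn}\langle u,x\rangle$, and $\mathrm{err}_{\mu,u}$ is the probability of disagreeing with them. The infimum is over all learning algorithms. They may know $\mu$, use randomness, and return classifiers which are not half-spaces. The lower bound holds on average over a prior which does not depend on the algorithm.

The upper bound is the classical leave-one-out bound for the maximal margin algorithm [20]. Our contribution is the lower bound. It shows that this one algorithm is optimal, up to a constant, for each atomless distribution separately.

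Maurer and Pontil [16] used the span of the sample to bound the error of unitarily invariant algorithms, for $m<N$ and distributions close to the uniform one. Their bound holds for each single target, which is impossible once all algorithms are admitted. Theorem 1 shows that the same span governs all algorithms and all sample sizes.

Matching distribution-specific bounds were known for the uniform distribution [15] and for log-concave and nearly log-concave distributions [1], where the rate is $N/m$. Theorem 1 needs no density, no moment condition and no general position. The measure may charge any family of overlapping subspaces, as happens with sparse, categorical or rectified features, and the rate can then be very different from $N/m$.

Some condition on atoms is necessary. If $\mu$ is uniform on $N$ orthonormal vectors and $m=tN$ with $t\geq 1$, then the atoms have mass $t/m$ and $\epsilon$ is of order $1/t$, but memorizing the sample gives error at most $e^{-t}$. Condition (1) comes close to this limit. Since $\epsilon\ge1/m$, it admits atoms of order $m^{-1-\gamma}$ for any fixed $\gamma$. With $\gamma=1/\ln(e/\epsilon)$ it admits atoms of order $1/(m\ln^6(e/\epsilon))$, and the lower bound loses a factor $\ln^4(e/\epsilon)$. We do not know whether atoms of mass $c/m$ can be admitted without loss.

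For noisy labels no condition is needed. Let $Q_\mu(m)$ be the minimax expected excess error over the best half-space, where the supremum is over all distributions on $\mathcal S\times\{-1,1\}$ with marginal $\mu$.

**Theorem 2.** *There are universal constants $c,C>0$ such that, for all $N,m\ge 1$ and every $\mu$,*
$$\frac{c}{\sqrt m}\sum_{n=1}^m\frac{r(n)}{n^{3/2}}\ \le\ Q_\mu(m)\ \le\ \frac{C}{\sqrt m}\sum_{n=1}^m\frac{r(n)}{n^{3/2}}.$$
*The upper bound is attained by empirical risk minimization.*

Section 2 fixes notation and Section 3 contains the proofs. Section 4 reviews earlier bounds, and Section 5 uses the theorems to measure the value of side information.

## 2 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the euclidean inner product and norm, $P_V$ for the orthogonal projection onto a subspace $V$, and $\preceq$ for the order of symmetric operators. A measure on $\mathcal S$ is also regarded as a measure on $\mathbb R^N$. The letters $c,C$ denote positive universal constants whose values may change.

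We set $\mathrm{sgn}(t)=1$ for $t>0$ and $\mathrm{sgn}(t)=-1$ otherwise. The *ternary sign* of $t$ is its usual sign in $\{-,0,+\}$, and $t_+=\max(t,0)$. A learning algorithm is a measurable, possibly randomized, map from labeled samples to classifiers $h:\mathcal S\to\{-1,1\}$, and $\mathrm{err}_{\mu,u}(h)=\mu\{x:h(x)\ne u(x)\}$.

The increment $r(n+1)-r(n)$ is the probability that a new point falls outside the span of $n$ earlier ones. Thus $r$ is nondecreasing and concave, $r(0)=0$, $r(1)=1$, and $r(n)/n$ is nonincreasing.

Throughout, $m$ is fixed and
$$\xi=m\mu .$$

We use Talagrand's inequality [19]: a random vector $Y$ in $\mathbb R^d$ can be coupled with a standard Gaussian vector $g$ so that
$$\mathbb E\|Y-g\|^2\le2\,\mathrm{KL}\big(\mathrm{law}(Y)\,\|\,\mathrm{law}(g)\big). \tag{2}$$

We also use the following facts about a convex function $\varphi:\mathbb R^d\to\mathbb R$ [12, Chapter 1]. Almost every $y$ belongs to the subdifferential $\partial\varphi(v)$ for at most one $v$. The set function $K\mapsto\mathrm{vol}(\partial\varphi(K))$ is a Borel measure, the Monge–Ampère measure of $\varphi$. These measures converge vaguely when the convex functions converge pointwise to $\varphi$.

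## 3 Proofs

The target will be a point where $d$ random hyperplanes meet, in an affine family of targets of dimension $d$. We parametrize the family by the correlations between the labels and the inputs. If few labelings of the sample are possible, the posterior occupies a large volume in these parameters, and this forces many labels to remain uncertain (Proposition 1).

Two obstacles arise when $\mu$ charges subspaces. The volume has to match the number of labelings up to a factor $C^d$, although different subspaces may have very different masses. Lemmas 1 and 2 provide for this. Moreover, the boundary of the target may carry so much mass that it accounts for all the volume. Lemma 3 shows how to avoid such targets.

Let $x\mapsto(a_x,b_x)\in\mathbb R^d\times\mathbb R$ be measurable with $\|a_x\|\le1$, and put $s_x(v)=\langle a_x,v\rangle+b_x$. For $\mathbf z\in\mathcal S^d$ let $D(\mathbf z)=|\det(a_{z_1},\dots,a_{z_d})|$. If $D(\mathbf z)>0$, let $v(\mathbf z)$ be the common zero of $s_{z_1},\dots,s_{z_d}$. Define
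$$\nu(K)=\frac1{d!}\int D(\mathbf z)\,\mathbf 1\{v(\mathbf z)\in K\}\,d\xi^d(\mathbf z),\qquad Z=\sum_{i=0}^d\frac1{i!}\,\xi^i\{a_{z_1},\dots,a_{z_i}\text{ linearly independent}\}.$$

**Proposition 1.** *There is a universal $c_1>0$ with the following property. Let $\beta\in(0,1]$, $0\le\theta\le c_1\beta^3$ and*
$$K=\big\{v\in\mathbb R^d:\ \xi\{x:s_x(v)=0\}\le\theta d\big\}.$$
*If $\nu(K)\ge\beta^dZ$, then there is a prior on $v$ under which every algorithm, given $m$ examples of $x\mapsto\mathrm{sgn}\,s_x(v)$, has expected error at least $c_1\beta^3d/m$.*

*Proof.* **The prior.** Let $\varphi(v)=\int\big(s_x(v)_+-(b_x)_+\big)\,d\xi(x)$. The Monge–Ampère measure of $\varphi$ is $\nu$. This is a form of the area formula for zonoids [18, Section 5.3], and can be seen as follows. If $\xi$ has finite support, then $\partial\varphi(v)$ is a translate of the zonotope $\sum_{x:s_x(v)=0}\xi(\{x\})[0,a_x]$. Its volume is $\nu(\{v\})$, and both measures are carried by the finitely many points $v(\mathbf z)$. In general, approximate the law of $(a_x,b_x)$ weakly by finitely supported measures. The functions $\varphi$ converge pointwise. The measures $\nu$ converge vaguely, because $D(\mathbf z)\chi(v(\mathbf z))$, set to zero where $D=0$, is a bounded continuous function of the coefficients whenever $\chi$ is continuous with compact support.

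Let $Y$ be uniform on the bounded set $\partial\varphi(K)$, which has volume $\nu(K)$. Let $v\in K$ be the almost surely unique point with $Y\in\partial\varphi(v)$. Its law is our prior.

We give the learner the ternary signs of the $s_{x_i}(v)$, which determine the labels. Let $H_n$ be the entropy of the first $n$ signs given $x_1,\dots,x_n$, and put
$$\Delta_n=H_{n+1}-H_n,\qquad X_n=\big(e^{H_n}/\nu(K)\big)^{1/d}.$$
Let $p_-(x),p_0(x),p_+(x)$ be the posterior probabilities of the three signs at $x$ after $n$ examples, and let $\mathrm{Ent}(x)$ be their entropy. Then $m\Delta_n=\mathbb E\int\mathrm{Ent}\,d\xi$, the sequence $\Delta_n$ is nonincreasing, and $\mathbb E\int p_0\,d\xi\le\theta d$. With $q=1-\max(p_-,p_+)$ define
$$\Psi_n=\mathbb E\int q\sqrt{\ln(e/q)}\,d\xi,\qquad W_n=\mathbb E\int q\ln(e/q)\,d\xi .$$

If $q\le1/2$, then $q\ln(e/q)\le3q\ln(1/q)\le3\,\mathrm{Ent}$. If $q>1/2$, then $p_0\ge1/2$ or $\mathrm{Ent}\ge\ln2$. So $q\ln(e/q)\le3(\mathrm{Ent}+p_0)$ in both cases, and
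$$\Psi_n\le W_n\le3(m\Delta_n+\theta d). \tag{3}$$

**Counting sign vectors.** A finite family of affine functions has at most $\sum_I2^{|I|}$ ternary sign vectors, where $I$ ranges over the subfamilies with linearly independent gradients. Indeed, a new nonconstant function $s$ splits a sign class into at most three parts, and only if the class meets $\{s=0\}$. The number of classes which meet this hyperplane is bounded by induction, applied to the restricted functions.

The expected number of sign vectors on $n$ examples is therefore at most $(2\max(1,n/m))^dZ$. By Jensen's inequality,
$$X_n\le(2/\beta)\max(1,n/m). \tag{4}$$

**Volume forces uncertainty.** Condition on $n$ examples and their signs. Then $Y$ is uniform on a set of some volume $V$, and $\mathbb E\ln V=\ln\nu(K)-H_n$. Put $t=\sqrt{2\pi}\,V^{-1/d}$. The divergence of $tY$ from the standard Gaussian is $\frac12\mathbb E\|tY\|^2$. Hence (2) gives a coupling with $2t\,\mathbb E\langle Y,g\rangle\ge d$, so that
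$$\mathbb E\langle Y,g\rangle\ge dV^{1/d}/6 .$$

Let $y_0=\int\mathbf 1\{p_+\ge p_-\}\,a_x\,d\xi$. Let $\mathcal E_x$ be the event that the ternary sign of $s_x(v)$ differs from the more probable of $+$ and $-$, with ties resolved as $+$. It has probability $q(x)$. A subgradient is bounded by the directional derivative, so
$$\langle Y,g\rangle\le\int\Big(\mathbf 1\{s_x(v)>0\}\langle a_x,g\rangle+\mathbf 1\{s_x(v)=0\}\langle a_x,g\rangle_+\Big)d\xi .$$
It follows that $\langle Y-y_0,g\rangle\le\int\mathbf 1_{\mathcal E_x}|\langle a_x,g\rangle|\,d\xi$.

From $\mathbb Ee^{\tau|\langle a_x,g\rangle|}\le2e^{\tau^2/2}$ and Jensen's inequality conditional on $\mathcal E_x$, we get $\mathbb E\,\mathbf 1_{\mathcal E_x}|\langle a_x,g\rangle|\le q\sqrt{2\ln(2/q)}$. Since $\mathbb E\langle y_0,g\rangle=0$, we conclude that $dV^{1/d}\le9\int q\sqrt{\ln(e/q)}\,d\xi$. Averaging over the examples and their signs, and using Jensen's inequality once more, gives
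$$\Psi_n\ge\frac{d}{9X_n}. \tag{5}$$

**Combining the estimates.** Take $c_1\le1/108$. For $n\le m$, inequality (4) gives $3\theta d\le d/(18X_n)$. Then (3) and (5) give $m\Delta_n\ge d/(54X_n)$, and so
$$X_{n+1}=X_ne^{\Delta_n/d}\ge X_n+\frac1{54m}.$$
Thus $X_{n_0}\ge1/108$ for $n_0=\lceil(m+1)/2\rceil$, while $X_{m+1}\le4/\beta$. As $\Delta_n$ is nonincreasing and $m+1-n_0\ge m/2$,
$$m\Delta_m\le2(H_{m+1}-H_{n_0})\le2d\ln(432/\beta).$$

By (3) we obtain $W_m\le Cd/\beta$. By (4) and (5), $\Psi_m\ge\beta d/18$. The Cauchy–Schwarz inequality now shows that, after $m$ examples,
$$\mathbb E\int q\,d\xi\ \ge\ \Psi_m^2/W_m\ \ge\ c\beta^3d,$$
where $c$ does not depend on $c_1$. Any prediction at $x$ is wrong with posterior probability at least $\min(p_-,p_+)=q-p_0$. The expected error is therefore at least $(c\beta^3-\theta)d/m$, and it suffices to take $c_1\le c/2$. □

The next lemma is a version, for measures, of the radial isotropic position of Barthe [3] and Forster [10].

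**Lemma 1.** *Let $\lambda$ be a measure on the unit sphere of a finite-dimensional euclidean space, with $\lambda(W)\le\dim W$ for every subspace $W$. Then there is a positive definite $T$ such that the vectors $\hat x=Tx/\|Tx\|$ satisfy $\int\hat x\hat x^{\top}d\lambda\preceq2I$.*

*Proof.* By compactness of the Grassmann manifolds there is $\delta\in(0,1)$ with $\lambda\{\mathrm{dist}(x,W)\le\delta\}\le\frac32\dim W$ for all $W$. For positive definite $\Sigma$ put
$$J(\Sigma)=\tfrac12\int\ln\langle x,\Sigma x\rangle\,d\lambda+\mathrm{tr}\,\Sigma-\ln\det\Sigma .$$
Let $s_1\le s_2\le\cdots$ be the eigenvalues of $\Sigma$, let $W_i$ be the span of the first $i$ eigenvectors, and let $i(x)$ be the least $i$ with $\mathrm{dist}(x,W_i)\le\delta$. Then $\langle x,\Sigma x\rangle\ge\delta^2s_{i(x)}$ and $\lambda\{i(x)\le i\}\le3i/2$. Summation by parts yields
$$J(\Sigma)\ge\mathrm{const}+\sum_i\Big(s_i-\ln s_i-\tfrac34(-\ln s_i)_+\Big).$$
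Each summand tends to infinity as $s_i\to0$ or $s_i\to\infty$, so $J$ has a minimizer. There $\frac12\int xx^\top/\langle x,\Sigma x\rangle\,d\lambda+I=\Sigma^{-1}$. With $T=\Sigma^{1/2}$ this reads $\int\hat x\hat x^\top d\lambda=2(I-\Sigma)$. □

We now split $\xi$ into layers of decreasing density. Start with $V_0=\{0\}$. Given $V_{j-1}\ne\mathbb R^N$, maximize
$$\frac{\xi(V\setminus V_{j-1})}{\dim V-\dim V_{j-1}}$$
over subspaces $V\supsetneq V_{j-1}$. The maximum exists by upper semicontinuity. If it exceeds $1$, call it $M_j$ and let $V_j$ be a maximizer. Otherwise put $M_j=1$ and $V_j=\mathbb R^N$. The construction ends with some $V_L=\mathbb R^N$.

Write $S_j=\mathcal S\cap(V_j\setminus V_{j-1})$ for the $j$-th layer and $U_j=V_j\cap V_{j-1}^\perp$. Let $\lambda$ be the measure equal to $\xi/M_j$ on $S_j$, and put
$$\rho_j=\lambda(S_j),\qquad\rho=\sum_j\rho_j,\qquad\bar\lambda=\lambda/\rho .$$

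**Lemma 2.** *We have $M_1\ge\dots\ge M_L\ge1$, $L\le\rho+1$, $\rho\le\min(m,N)$ and*
$$r(n)\le\sum_j\rho_j\min(1,nM_j/m)\le\rho\qquad(n\le m). \tag{6}$$
*There are positive definite operators $T_j$ on $U_j$ such that the unit vectors $\hat x=T_jP_{U_j}x/\|T_jP_{U_j}x\|$, $x\in S_j$, satisfy $\int\hat x\hat x^\top d\lambda\preceq2I$.*

*Proof.* If $M_{j+1}>M_j$, then $V_{j+1}$ would have given a larger ratio than $V_j$ at step $j$. For a subspace $W\subseteq U_j$, maximality gives $\lambda\{x\in S_j:P_{U_j}x\in W\}\le\dim W$. So $\rho_j\le\dim U_j$, and Lemma 1 applies in each of the mutually orthogonal spaces $U_j$.

If $M_j>1$, which holds for all $j<L$, then $\rho_j=\dim U_j\ge1$. Together with $\lambda\le\xi$ this gives the bounds on $L$ and $\rho$. For (6), let $i$ be the last index with $nM_i/m>1$, or $i=0$ if there is none. Bound $\dim[\mathbf x]$ by $\dim V_i$ plus the number of points outside $V_i$, and take expectations. □

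For a subspace $F$ put $\hat F=\bigoplus_jT_jP_{U_j}(F\cap V_j)$. Then $\dim\hat F=\dim F$, and $\hat F$ increases with $F$. Moreover,
$$x\in S_j\cap(F+V_{j-1})\quad\Longrightarrow\quad\hat x\in\hat F. \tag{7}$$

The following lemma is the only place where the size of the atoms matters.

**Lemma 3.** *Suppose that every line through the origin has $\xi$-measure at most $\alpha\in(0,1]$. Let $k\ge16$ be an integer and $\theta=728\sqrt\alpha\,(m/\rho)^{8/k}$. There is an integer $d\geq 1$, with $\rho/(256k)\le d\le\max(1,\rho/2)$, such that with probability at least $48^{-d}$ a tuple $\mathbf z\sim\bar\lambda^d$ satisfies*
$$\det\big(\langle\hat z_i,\hat z_{i'}\rangle\big)_{i,i'\le d}\ge2^{-d}\qquad\text{and}\qquad\xi([\mathbf z])\le\theta d. \tag{8}$$

*Proof.* Let $\ell=\lfloor\rho/(32k)\rfloor$. If $\ell=0$, take $d=1$, and (8) always holds. Otherwise put
$$d=\lceil\ell/4\rceil,\qquad\omega=8m/\ell,\qquad\Lambda=(\omega/\alpha)^{8/k}.$$
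Since $\ell\ge\rho/(64k)$, the integer $d$ is in the stated range. Also $\omega\le512km/\rho$ and $(512k)^{8/k}\le91$, so $8\Lambda\alpha\le\theta$.

For a subspace $F$ and $x\notin F$, call $(F+\mathbb Rx)\setminus F$ the *$F$-class* of $x$, and let $\kappa_F(x)$ be its $\xi$-measure. The $F$-classes partition the complement of $F$. Put $\kappa_F(x)=\infty$ for $x\in F$, and let $\bar\kappa_F=\min(\omega,\max(\alpha,\kappa_F))$. Both functions increase with $F$.

Draw $z_1,z_2,\dots$ independently from $\bar\lambda$ and let $F_i=[z_1,\dots,z_i]$. The function $\Gamma(i)=\mathbb E\ln\bar\kappa_{F_i}(z_{i+1})$ is nondecreasing, with values in $[\ln\alpha,\ln\omega]$. So there is $t\in\{0,\ell,\dots,(k-1)\ell\}$ with
$$\Gamma(t+\ell)-\Gamma(t)\le k^{-1}\ln(\omega/\alpha)=\tfrac18\ln\Lambda .$$

Put $B=F_t$ and examine $z_{t+1},\dots,z_{t+\ell}$ in turn. At step $i$ write $F=F_{i-1}$, and let $E$ be the span of the points accepted so far. Reject $x=z_i$ in the following four cases, and accept it otherwise.

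- (a) $\mathrm{dist}(\hat x,\hat F)^2<1/2$.
- (b) $x\notin F$ and $\kappa_F(x)>\omega$.
- (c) $\bar\kappa_F(x)>\Lambda\bar\kappa_B(x)$.
- (d) None of the above holds, but $\kappa_E(x)>8\Lambda\alpha$.

By (7), an accepted point lies outside $F\supseteq E+B$. Hence $E\cap B=\{0\}$ at all times.

Lemma 2 gives $\int\|P_{\hat F}\hat x\|^2d\bar\lambda\le2k\ell/\rho\le1/16$, so (a) has probability at most $1/8$. The sets $F_i\setminus F_{i-1}$ are disjoint, so (b) occurs at most $m/\omega=\ell/8$ times. The nonnegative variable $\ln(\bar\kappa_F(z_i)/\bar\kappa_B(z_i))$ has mean $\Gamma(i-1)-\Gamma(t)$, so (c) has probability at most $1/8$.

For (d), condition on the past. Consider a $B$-class $\mathcal C$ which contains a point $x\in S_j$ of type (d). Then
$$8\Lambda\alpha<\kappa_E(x)\le\kappa_F(x)\le\Lambda\max(\alpha,\xi(\mathcal C)).$$
Thus $\xi(\mathcal C)>8\alpha$ and $\kappa_F(x)\le\Lambda\,\xi(\mathcal C)$.

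Distinct lines in $\mathcal C$ have distinct $E$-classes. Indeed, suppose that $x',x''\in\mathcal C$ and $x''=ax'+e=a'x'+b$, with $e\in E$ and $b\in B$. Then $a=a'$ because $x'\notin F$, and so $e=b\in E\cap B=\{0\}$.

All these $E$-classes lie in the $F$-class of $x$. Therefore at most $\kappa_F(x)/(8\Lambda\alpha)$ lines in $\mathcal C$ are of type (d), and their total $\xi$-measure is at most $\xi(\mathcal C)/8$.

To pass from $\xi$ to $\lambda$, note that $x\notin B+V_{j-1}$, by (7) and the failure of (a). So $S_j$ is the first layer which meets $\mathcal C$. Consequently all points of type (d) in $\mathcal C$ lie in $S_j$, and $\lambda(\mathcal C)\ge\xi(\mathcal C)/M_j$. These points therefore have $\lambda$-measure at most $\lambda(\mathcal C)/8$. Summing over the finitely many such classes shows that (d) has probability at most $1/8$.

The expected number of rejections is at most $\ell/2$. With probability at least $1/3$, more than $\ell/4$ points are therefore accepted. The first $d$ of them satisfy (8): each has a Gram–Schmidt residual of squared length at least $1/2$, and each adds at most $8\Lambda\alpha\le\theta$ to the measure of the span. There are at most $2^\ell\le16^d$ possible index sets, so a union bound gives the claim. □

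*Proof of Theorem 1.* For the upper bound, let $w$ be the vector of least norm with $\langle w,x_i\rangle\ge1$ on positive examples and $\langle w,x_i\rangle\le0$ on negative ones. Predict with $\mathrm{sgn}\langle w,\cdot\rangle$. On a sample of size $m+1$, the optimality conditions and Carathéodory's theorem express $w$ as a conic combination of linearly independent active constraints. Deleting any other example leaves $w$ unchanged. So there are at most $\dim[\mathbf x]$ leave-one-out errors, and the expected error is at most $r(m+1)/(m+1)\le\epsilon$.

For the lower bound, write $c_0<1$ for the constant in (1). Apply Lemma 3 with $\alpha=c_0\gamma^6\epsilon^\gamma$ and $k=\lceil16/\gamma\rceil$. By (6) we have $m/\rho\le1/\epsilon$, and hence
$$\theta\le728\sqrt{c_0}\,\gamma^3. \tag{9}$$
Also $d\le\rho$, because $\rho\ge r(m)\ge1$. Condition (1) forces $N\ge2$, so $d<N$.

Sort the tuples satisfying (8) by the numbers $(d_1,\dots,d_L)$ of their points in each layer. There are at most $\binom{d+L-1}{d}\le(257ek)^d$ possibilities. Fix one for which the corresponding set $G$ of tuples has $\bar\lambda^d(G)\ge(c/k)^d$.

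**The family of targets.** For $d_j\geq 1$ let $A_j:U_j\to\mathbb R^{d_j}$ have independent $N(0,1/d_j)$ entries, and put $A_j=0$ if $d_j=0$. For $\mathbf z\in G$, let $D_\infty(\mathbf z)$ be the absolute determinant of the unit vectors $A_j\hat z_i/\|A_j\hat z_i\|$, $z_i\in S_j$, in $\mathbb R^d=\bigoplus_j\mathbb R^{d_j}$.

An $n\times n$ matrix with independent $N(0,1/n)$ entries has
$$\mathbb E\ln|\det|=\tfrac12\sum_{i\le n}\mathbb E\ln(\chi_i^2/n)\ge-Cn .$$
Together with (8) and $\mathbb E\ln\|A_j\hat z_i\|\le0$, this gives $\mathbb E\ln D_\infty(\mathbf z)\ge-Cd$. By Jensen's inequality we can fix the $A_j$ so that $\int_GD_\infty\,d\bar\lambda^d\ge(c/k)^d$.

Define $A:\mathbb R^N\to\mathbb R^d$ by $Ax=(\tau^jA_jT_jP_{U_j}x)_{j\le L}$. Put $a_x=Ax/\|Ax\|$, or $a_x=0$ if $Ax=0$. As $\tau\to\infty$, we have $D(\mathbf z)\to D_\infty(\mathbf z)$ wherever $D_\infty(\mathbf z)>0$. By Fatou's lemma we can fix $\tau$ with
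$$\int_GD\,d\bar\lambda^d\ge(c/k)^d. \tag{10}$$

The targets are the normalizations of $u_0+A^\top v$, $v\in\mathbb R^d$, for a vector $u_0$ chosen below. Their labels are $\mathrm{sgn}\,s_x(v)$, where $b_x=\langle u_0,x\rangle/\|Ax\|$, or $b_x=\langle u_0,x\rangle$ if $Ax=0$.

If $D(\mathbf z)>0$, then $\mathbb R^N=[\mathbf z]\oplus\ker A$. The functional $u_0+A^\top v(\mathbf z)$ vanishes on $[\mathbf z]$ and agrees with $u_0$ on $\ker A$. For Gaussian $u_0$ it is therefore almost surely nonzero at any given $x\notin[\mathbf z]$. By Fubini's theorem we can fix $u_0$, outside the range of $A^\top$, such that
$$\xi\{x:s_x(v(\mathbf z))=0\}=\xi([\mathbf z])\le\theta d$$
for almost every $\mathbf z\in G$ with $D(\mathbf z)>0$. These $v(\mathbf z)$ belong to the set $K$ of Proposition 1.

**Volume and count.** Put $\Pi=\prod_jM_j^{d_j}$. On $G$ we have $d\xi^d=\Pi\rho^d\,d\bar\lambda^d$, so (10) gives
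$$\nu(K)\ge(c/k)^d\,\Pi\rho^d/d! .$$

On the other hand $\dim A(V_j)\le d_1+\dots+d_j$. A tuple with linearly independent vectors $a_{z_i}$ thus has at most $d_1+\dots+d_j$ points in $V_j$. Since $M_1\ge\dots\ge M_L\ge1$, the product of the densities $d\xi/d\lambda$ over its points is at most $\Pi$. Using $d\le\rho$, we get
$$Z\le\Pi\sum_{i\le d}\rho^i/i!\le2^d\,\Pi\rho^d/d! .$$

Hence $\nu(K)\ge\beta^dZ$ with $\beta=c\gamma$, and this $c$ does not depend on $c_0$. By (9), $\theta\le c_1\beta^3$ when $c_0$ is small enough. Proposition 1 gives an expected error of at least
$$c_1\beta^3\frac dm\ \ge\ c\gamma^4\frac\rho m\ \ge\ c\gamma^4\epsilon .\qquad\square$$

*Proof of Theorem 2.* By symmetrization, the expected excess error of empirical risk minimization is at most $Cm^{-1}\,\mathbb E\sup_u|\sum_i\sigma_iu(x_i)|$, where the $\sigma_i$ are independent random signs. For $n$ fixed points in a subspace $F$, this expected supremum is at most $C\sqrt{n\dim F}$, by the standard bound for VC classes [8, Chapter 3].

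Let $2^J\le m<2^{J+1}$. Let $F_j$ be the span of the first $2^j$ points of an independent sample, with $F_{-1}=\{0\}$. Then $\mathbb E\dim F_j=r(2^j)$, and concavity gives $\mathbb E\mu(\mathcal S\setminus F_j)\le r(2^j)/2^j$. By the Cauchy–Schwarz inequality, the examples in $F_j\setminus F_{j-1}$ contribute at most $C\sqrt m\,r(2^j)2^{-j/2}$ to the expected supremum. Those outside $F_J$ contribute at most their expected number, which obeys the same bound with $j=J$. The upper bound follows, since
$$\sum_{j=0}^Jr(2^j)2^{-j/2}\le C\sum_{n=1}^mr(n)n^{-3/2}.$$

For the lower bound we use Lemma 2. Let $g_j$ be independent standard Gaussian vectors in $U_j$, and put $h_g(x)=\mathrm{sgn}\langle g_j,\hat x\rangle$ on $S_j$. Almost surely, $h_g$ is the $\mu$-almost everywhere limit of the half-spaces with normals $\sum_j\tau^jT_jg_j$ as $\tau\to\infty$. Generate labels on $S_j$ with conditional mean $h_g(x)/(20\sqrt{M_j})$. The excess error of a classifier $h$ is then at least
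$$\frac1{20m}\sum_j\sqrt{M_j}\ \lambda\{x\in S_j:h(x)\ne h_g(x)\}.$$

The measure in the $j$-th term is at least
$$\Phi_h(g_j)=\int_{S_j}\min\big(1,(-h(x)\langle g_j,\hat x\rangle)_+\big)\,d\lambda .$$
For every $h$, this function has Gaussian mean at least $0.15\rho_j$, and by Lemma 2 it is $\sqrt{2\rho_j}$-Lipschitz.

A label with mean $\eta$ has divergence at most $\eta^2$ from a fair coin. So the mutual information between $g_j$ and the labeled sample is at most $\xi(S_j)/(400M_j)=\rho_j/400$. Apply (2) to the posterior of $g_j$ and average over the sample. For the output $h$ of any algorithm this gives
$$\mathbb E\,\Phi_h(g_j)\ge0.15\rho_j-\sqrt{2\rho_j}\sqrt{2\rho_j/400}=0.05\rho_j .$$
Thus $Q_\mu(m)\ge cm^{-1}\sum_j\rho_j\sqrt{M_j}$. Finally, (6) and the inequality $\sum_nn^{-3/2}\min(1,n/t)\le Ct^{-1/2}$ yield
$$\sum_{n\le m}r(n)n^{-3/2}\le Cm^{-1/2}\sum_j\rho_j\sqrt{M_j}.\qquad\square$$

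## 4 Previous lower bounds

Ehrenfeucht, Haussler, Kearns and Valiant [9] obtained an error of order $N/m$ for a specially constructed distribution on a shattered set. Long [15] proved the corresponding bound for the uniform distribution, by comparing a packing number with the number of labelings of the sample. Balcan and Long [1] extended it to log-concave and nearly log-concave distributions, and Balcan and Zhang [2] gave a version for $s$-concave distributions.

These extensions bound the disagreement of two half-spaces from below by their angle, which is not possible for general $\mu$. Proposition 1 retains Long's count of labelings, but takes volume in the space of Chow parameters [6]. The use of entropy increments to study Bayesian learning curves follows Haussler, Kearns and Schapire [13]. Radial isotropy on dense subspaces has been used to design half-space learners, for example in [14].

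For a general class and a fixed distribution, Benedek and Itai [5] bound the sample complexity in terms of covering numbers, with a gap of the order of the inverse error. Sabato, Srebro and Tishby [17] characterize the distribution-specific sample complexity of large margin learning for sub-Gaussian product distributions. They also observe that learning fails as long as the sample is linearly independent. This is the case $r(m)=m$ of our formula. The difficulty in Theorem 1 lies in the range where $r(m)$ is much smaller than $m$.

Ben-David, Lu and Pál [4] conjectured that knowing the input distribution saves at most a constant factor in labels, and proved this for basic classes on the line under smooth distributions. For general classes and distributions the conjecture is false [7, 11]. Our theorems establish its analogue for half-spaces in all dimensions, with the constant factor measured in expected error. They cover all atomless distributions in the noiseless case and all distributions in the noisy case.

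## 5 Evaluation of domain knowledge

The purpose of [16] was to calculate how much a learner gains from side information. Our formulas allow such calculations, in the minimax sense, far from the uniform distribution.

Suppose first that the side information is $\mu$ itself, as supplied by unlimited unlabeled data. The algorithm in the upper bound of Theorem 1 is unitarily invariant and does not use $\mu$. The lower bound applies to algorithms which know $\mu$ exactly and may prefer any coordinate system. For atomless $\mu$, these freedoms together improve the worst-case error by at most a universal factor. A larger gain requires information about the target.

Suppose next that the target is known to lie in a subspace $M$, perhaps found by multi-task learning, and that $\mu(M^\perp)=0$. The problem then becomes half-space learning with the normalized inputs $P_Mx$. If the original and the projected distributions are both atomless, the minimax error falls by a factor of order
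$$\frac{\mathbb E\dim[\mathbf x]}{\mathbb E\dim P_M[\mathbf x]} .$$
If $\mu$ has any density on the sphere and $\dim M\geq 2$, this factor is $\min(m,N)/\min(m,\dim M)$.

In general the factor can be much smaller than $N/\dim M$. Let $x$ be uniform on the $j$-th of $N/2$ orthogonal circles, where $j$ has probability proportional to $j^{-2}$. For $m\le N^2$ the quantity $r(m)$ is of order $\sqrt m$, and the minimax error is of order $m^{-1/2}$. Knowing that the target lies in the span of the first $\sqrt m$ circles then saves only a constant, however large $N$ is.

Such comparisons can be made before any label is bought. The dimension of the span is the rank of the Gramian. Deleting one point lowers it by at most one, and this happens for at most $\dim[\mathbf x]$ of the points. The Efron–Stein inequality therefore gives $\mathrm{Var}(\dim[\mathbf x])\le r(m)$. Under condition (1) with fixed $\gamma$, a single unlabeled sample thus estimates, up to a constant factor, the best worst-case error that any algorithm could reach with $m$ labels.
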